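# Strong Coordination over Fully Noisy Networks: A Graphical Criterion for Equality Constraints beyond Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an arbitrary acyclic network of non-causal agents linked by non-degenerate memoryless channels of full support. Prescribed groups of agents share keys of unlimited rate, and all signals and actions must be strongly coordinated with a full-support target. We give a necessary and sufficient graphical condition, checkable in polynomial time, for conditional independences to be the only equality constraints on the strong coordination region. We find all equality constraints when the transmitting agents share no keys among themselves and the other agents share keys pairwise. We also find the exact region of a three-agent network in which any positive amount of noise makes block coding useless.

## I. Introduction

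A network of autonomous devices is often judged by the joint behavior that it produces, and the signals exchanged by the devices are part of that behavior. *Strong coordination* [1] asks that the law of everything observed over $n$ time slots be close in total variation to an i.i.d. target. When the signals are included, messages must be hidden in sequences that look i.i.d. This is done with shared randomness, or *keys*.

For two nodes, Cervia, Luzzi, Le Treust and Bloch bounded the strong coordination region with non-causal [2] and strictly causal [3] encoders, following the work of Cuff and Schieler [4] on empirical coordination. Related problems have been studied for cascades [5] and multiple-access channels [6]. Such regions are described by a factorization of the target and by information inequalities. The factorization is the more basic part, because it lists the correlations that cannot be created, however weak they are. This paper asks for that part in a general network.

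Without coding, the answer is known from causal inference. Keys are hidden variables, and they leave two kinds of equalities: conditional independences and the *Verma constraints* [7]–[9]. Evans [10] proved that there are no others. In the two-node network with source $U$, signals $X,Y$ and action $V$, the Verma constraint says that
$$\sum_x \bar P(x|u)\,\bar P(v|u,x,y)$$
does not depend on $u$. The codes of [2], [3] break this constraint, since they can correlate $V$ with $U$ while $X$ is independent of $U$. Memory across rounds is also known to weaken tests of network nonlocality [11].

One might expect coding to remove every Verma constraint. We show that this depends on where the keys are. Our results assume full-support targets and non-degenerate full-support channels.

- We characterize the networks in which coding leaves no equality constraint except conditional independence. The topology and the key pattern are arbitrary (Theorem 1).
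- For a class of multi-hop networks in which some Verma constraints may disappear and others remain, we find all the equality constraints (Theorem 2).
- If the two-node decoder is split into one device that hears the channel and another that holds the encoder's key, the region is exactly the uncoded one (Theorem 3).

The achievability proof combines one-time pads, as in [3], with a perturbation argument in the spirit of [10]. The converse shows that, across a suitable cut, a block code can be useful only by acting as a smooth locally decodable code, and it then adapts the sampling argument of Katz and Trevisan [12]. It also uses reverse hypercontractivity [13] and a decomposition of polynomials related to that of De and Servedio [14].

Section II collects notation and two inequalities. Section III gives the model and the results. Section IV proves achievability and Section V proves the outer bounds. Two lemmas are proved in the appendices.

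## II. Preliminaries

We write $[\![1,n]\!]=\{1,\dots,n\}$, $X^n=(X_1,\dots,X_n)$ and $X_S=(X_s)_{s\in S}$. The vector $X_{\sim t}$ is $X^n$ without its $t$-th entry. Total variation and divergence, in nats, are denoted by $\mathbb V$ and $\mathbb D$. The symbol $o_P(1)$ stands for a term that vanishes in probability.

A function of $Y^n$ has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates.

**Lemma 1** (Hypercontractivity [15, Ch. 10]). *Let $Y_1,\dots,Y_n$ be independent, with all atoms of probability at least $p_0>0$. There is a constant $K=K(p_0)$ such that $\|p\|_4\le K^d\|p\|_2$ for every real function $p$ of degree at most $d$.*

By Minkowski's inequality, the same bound holds for functions with values in a Euclidean space.

The next lemma is a form of reverse hypercontractivity [13]. We include a short coupling proof.

**Lemma 2.** *Let $(X_s,Y_s)$, $s\in[\![1,n]\!]$, be independent pairs that give probability at least $p_0>0$ to every pair of letters. For all sets $\mathcal A,\mathcal B$,*
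$$\mathbb P\{X^n\in\mathcal A,\ Y^n\in\mathcal B\}\ge\big(\mathbb P\{X^n\in\mathcal A\}\,\mathbb P\{Y^n\in\mathcal B\}\big)^{4/p_0}.$$

*Proof.* Consider one pair with law $P$, and two laws $Q_X,Q_Y$. Attaching a maximal coupling to each side gives a coupling $Q$ of $Q_X$ and $Q_Y$ with $\|Q-P\|_1\le\|Q_X-P_X\|_1+\|Q_Y-P_Y\|_1$. The $\chi^2$ bound and Pinsker's inequality give
$$\mathbb D(Q\|P)\le\frac{\|Q-P\|_1^2}{p_0}\le\frac4{p_0}\big(\mathbb D(Q_X\|P_X)+\mathbb D(Q_Y\|P_Y)\big).$$
Use this, one slot after another, to couple the law of $X^n$ given $\mathcal A$ with the law of $Y^n$ given $\mathcal B$. By the chain rule, the same divergence inequality holds for the blocks. The coupling is supported on $\mathcal A\times\mathcal B$, so its divergence is at least $-\log\mathbb P(\mathcal A\times\mathcal B)$. ∎

## III. System model and main results

The agents $1,\dots,m$ are the vertices of a directed acyclic graph, with parents $\mathrm{pa}(i)\subseteq[\![1,i-1]\!]$. We write $\mathrm{an}(B)$ for the set of ancestors of $B$, including $B$ itself. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$.

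Agent $i$ observes $Y_i^n$ and produces $X_i^n$, which is both its action and its signal. Put $T_i=(Y_i,X_i)$. Alphabets are finite and, unless stated otherwise, have at least two letters. The observations come from independent memoryless channels $W_i(y_i|x_{\mathrm{pa}(i)})$, so an agent without parents observes an i.i.d. source. We assume throughout that the channels are

- *fully noisy*: $W_i>0$;
- *non-degenerate*: for each parent $j$ and each value of the other inputs, $W_i$ is not constant in $x_j$.

A family of groups of agents is given. Each group shares a key, which is a finite random variable of unrestricted size. The keys are independent. A *code* lets each agent draw $X_i^n$ as a stochastic function of $Y_i^n$ and of its keys. The model of [2, Sec. III] has two agents and one key, with $(Y_1,X_1,Y_2,X_2)=(U,X,Y,V)$.

**Definition 1.** The *strong coordination region* $\mathcal R$ is the set of full-support laws $\bar P$ of $T=(T_1,\dots,T_m)$ for which some sequence of codes satisfies $\mathbb V(P_{T^n},\bar P^{\otimes n})\to0$.

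We identify a target with the positive function $q=\bar P/\prod_iW_i$. For a set $A$ of agents, $\Sigma_Aq$ denotes the sum of $q$ over the actions $x_i$, $i\notin A$.

In the *key graph*, two agents are adjacent if they share a key. The *components* of a set of agents always refer to the subgraph of the key graph that it induces. Let $D(v)$ be the component of $v$ in $\mathrm{an}(v)$, and write
$$a\preceq v\quad\text{if}\quad a\in D(v).$$
This is a partial order, because $a\in D(v)$ implies $D(a)\subseteq D(v)$. We call it the *covert order*. Section IV shows that $a$ can send hidden messages to $v$ when $a\prec v$.

**Definition 2.** Fix a partial order on the agents. A *cluster* is a component of a down-set. The *model* of the order is the set of positive $q$ for which there are functions $q_E(t_E)$, one for each cluster, such that
$$\Sigma_Aq=\prod_{E\text{ component of }A}q_E\qquad\text{for every down-set }A.\tag{1}$$
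The empty product is $1$. The models of the trivial order, the covert order and the ancestral order are denoted by $\mathcal M^0\subseteq\mathcal M^*\subseteq\mathcal M$.

The set $\mathcal M$ consists of the targets that have the prescribed channels and satisfy the conditional independences of the network [16]. The set $\mathcal M^0$ also imposes the Verma constraints, and it contains all full-support uncoded targets.

For a cluster $E$, let $H(E)$ be its set of maximal elements. Let $\mathcal L_E$ be the space of functions of $t_E$ whose sum over $x_h$ vanishes for each $h\in H(E)$, and let $\Pi_E$ be the orthogonal projection onto it. The following parametrization is a variant of that in [17]. It is proved in Appendix A.

**Lemma 3.** *For any partial order, the factors in (1) are unique and positive, and*
$$\sum_{x_h}q_E=\prod_{E'\text{ component of }E\setminus\{h\}}q_{E'},\qquad h\in H(E).\tag{2}$$
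*The map $\Phi(q)=(\Pi_Eq_E)_E$ is a homeomorphism from the model onto an open subset of $\bigoplus_E\mathcal L_E$. The difference $q_E-\Pi_Eq_E$ is determined by the coordinates of smaller clusters.*

In particular, each model has dimension
$$\sum_E\ \prod_{i\in E}|\mathcal Y_i|\prod_{i\in E\setminus H(E)}|\mathcal X_i|\prod_{h\in H(E)}(|\mathcal X_h|-1).\tag{3}$$

**Definition 3.** An agent $a$ is *stranded* in an ancestral set $A$ if it is $\preceq$-maximal in $A$ and its component in $A$ contains one of its strict descendants. It is *stranded* if this holds for some $A$.

Thus a chain of keys joins $a$ to an agent downstream, although no agent of $A$ lies above $a$ in the covert order. It suffices to test the largest candidate for $A$, which is the set of agents with no ancestor $v\succ a$. The condition can therefore be checked in polynomial time.

**Theorem 1.** *In every fully noisy, non-degenerate network, $\mathcal R\subseteq\mathcal M$, and $\mathcal R$ contains a non-empty open subset of $\mathcal M^*$. Moreover,*
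$$\mathcal R\text{ has non-empty interior in }\mathcal M\iff\text{no agent is stranded}.$$
*If some agent is stranded, then a linear identity of the form (7) holds on $\mathcal R$ and fails on a dense open subset of $\mathcal M$.*

Call an agent a *transmitter* if it has a child, and a *terminal* otherwise.

**Theorem 2.** *Consider a fully noisy, non-degenerate network in which no two transmitters share a key and every two terminals share a key. Then $\mathcal R\subseteq\mathcal M^*$, and $\mathcal R$ has non-empty interior in $\mathcal M^*$.*

The *split-decoder network* has three agents. The encoder observes $U$ and sends $X$. The second agent observes the channel output $Y$ and produces $V$. The third observes nothing and produces $V'$. One key is shared by the first and third agents, and another by the second and third.

**Theorem 3.** *In the split-decoder network with a fully noisy channel, $\mathcal R$ is exactly the set of full-support laws of the form*
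$$\bar P_U(u)\,W(y|x)\sum_{c,c'}P(c)P(c')\,P(x|u,c)\,P(v|y,c')\,P(v'|c,c').$$
*Hence every target in $\mathcal R$ is achieved with block length one.*

**Remark 1.** No agent is stranded if the key graph is a disjoint union of cliques, and in particular if all agents share one key. The same holds for a cascade with any key pattern, because the last agent $h$ of a component $E$ of an ancestral set has $D(h)=E$. For a binary cascade of $m$ agents with one common key, (3) gives $\dim\mathcal M^0=3^m-1$, whereas $\mathcal R$ has dimension $\frac23(4^m-1)$.

**Remark 2.** The inclusion $\mathcal R\subseteq\mathcal M^*$ is proved here when no agent is stranded and in the setting of Theorem 2. Whether it holds in every network remains open. We do not optimize the key rates.

*Comparison with the two-node network.* Let $U,X,V$ be independent uniform bits. Let $V\oplus V'$ be the output of an independent BSC$(\zeta)$ with input $U$, where $0<\zeta<\frac12$, and let the channel be a BSC$(p)$.

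- With an undivided decoder and $p<\zeta$, this target is achievable in the sense of [3, Thm. 1].
- With a split decoder and $p=0$, it is achieved exactly with $n=2$. The encoder sends $X_2=U_1\oplus C_1$. The others output $V_1=Y_2\oplus C_1'$ and a noisy copy $V'_1$ of $C_1\oplus C_1'$. The same is done with the slots exchanged.
- With a split decoder and any $0<p<\frac12$, Theorem 3 excludes it, however close $\zeta$ is to $\frac12$. Indeed, $\sum_x\bar P(x|u)\bar P(v,v'|u,x,y)$ depends on $u$.

## IV. Achievability proof of Theorem 1

We first construct a scheme in which a genie passes a few observations along the covert order. We then hide these reports in the signals, leaving the joint law almost unchanged.

**Proposition 1.** *For almost every family of kernels $p_v(x_v|y_v)$, the region $\mathcal R$ contains a neighborhood of $\prod_vp_v$ in $\mathcal M^*$. The codes use keys of finite rate, and their total variation error decays exponentially.*

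### A. Reference strategy

A *link* is a pair $a\prec v$. For a link, let $P^x$ be the law of $Y_v$ when $a$ always sends $x$ and every other agent $i$ uses $p_i$. We need positive kernels such that, for each link, $P^{x'}\ne P^{x''}$ for some letters $x',x''$.

The differences $P^{x'}-P^{x''}$ are polynomials in the kernels. It therefore suffices to give, for each link, one choice that makes a difference non-zero. Take a shortest directed path from $a$ to $v$, and let all agents off the path send constants. Each hop is then a non-constant channel. Each relay tests an event that has different probabilities under its two possible input laws, and accordingly sends one of two letters that the next hop distinguishes. The two laws remain different at every hop. Hence almost every family $(p_v)$ is suitable, and we fix one.

### B. Genie-aided scheme

In this section, clusters refer to the covert order. Each cluster $E$ is a down-set, and $E=\bigcup_{h\in H(E)}D(h)$. The space $\mathcal L_E$ therefore has a basis of products
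$$\prod_{h\in H(E)}g_h(t_{D(h)}),\qquad\sum_{x_h}g_h=0.$$
Index all these basis elements by $j$, with cluster $E_j$, maximal set $H_j$ and factors $g_{j,h}$.

For each $j$, fix a spanning tree of $E_j$ in the key graph. In every slot, the two ends of each tree edge take a fresh uniform sign from a common key. Assign each $a\in E_j$ to some $h\in H_j$ with $a\preceq h$. Let $\sigma_{j,h}$ be the product, over the agents assigned to $h$, of their incident signs. Since the tree is connected, for $H'\subseteq H_j$ we have
$$\mathbb E\prod_{h\in H'}\sigma_{j,h}=\mathbb 1\{H'=\emptyset\text{ or }H'=H_j\}.\tag{4}$$

For each link and each slot, $a$ draws an independent flag $F_{av}\sim\mathrm{Bern}(\eta)$. When $F_{av}=1$, the genie reports to $v$ the value of $T_a$ and the signs held by $a$. Agent $v$ uses the kernel
$$p_v^\theta=p_v+\kappa\Big(\prod_{a\prec v}\frac{F_{av}}\eta\Big)\sum_{j:\,v\in H_j}\theta_{j,v}\,\sigma_{j,v}\,g_{j,v}.\tag{5}$$
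Here $\theta_{j,v}=\theta_j\in[-1,1]$ for one chosen $v\in H_j$, and $\theta_{j,v}=1$ for the others. The kernels are positive when $\kappa/\eta^m$ is small.

The resulting target is $q^\theta=\mathbb E\prod_vp_v^\theta$. The action $x_v$ occurs only in the factors of agents $w\succeq v$. For a down-set $A$, summing out the other actions in decreasing order thus gives $\Sigma_Aq^\theta=\mathbb E\prod_{v\in A}p_v^\theta$. Distinct components of $A$ use independent signs and flags. Hence $q^\theta\in\mathcal M^*$, and by (4),
$$q_E^\theta=\prod_{v\in E}p_v+\sum_{j:\,E_j\subseteq E}\kappa^{|H_j|}\theta_j\prod_{h\in H_j}g_{j,h}\prod_{v\in E\setminus H_j}p_v+O(\|\theta\|^2).$$

The Jacobian of $\theta\mapsto\Phi(q^\theta)$ at $0$ is block triangular with respect to inclusion of clusters. Its diagonal block on $\mathcal L_E$ is multiplication by a positive function that does not involve $x_{H(E)}$, so it is invertible. By the inverse function theorem and Lemma 3, the targets $q^\theta$ cover a neighborhood of $\prod_vp_v$ in $\mathcal M^*$.

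### C. Coding scheme

Give each link a set $I_{av}$ of $\lfloor\beta_{av}n\rfloor$ *carrier slots*, these sets being disjoint. In a carrier slot, $a$ holds a sign $Z$. If none of its outgoing flags is raised in that slot, it adds
$$\tau Z\big(\mathbb 1\{x_a=x'\}-\mathbb 1\{x_a=x''\}\big)\tag{6}$$
to its kernel (5). The constant $\tau>0$ is less than half the smallest entry of the reference kernels.

As $\eta\to0$ and $\kappa/\eta^m\to0$, the law of $Y_v$ given $Z$ tends to its reference law plus $\tau Z(P^{x'}-P^{x''})$. Agent $v$ can therefore guess a uniform $Z$ from $Y_v$ with error probability at most $\frac12-\gamma$, where $\gamma>0$ is the same for all sufficiently small parameters.

Repeat each bit enough times to bring the majority error below $0.1$, and use an outer Gilbert–Varshamov code of relative distance $0.3$. This gives a code of rate $R>0$. Under i.i.d. guessing errors, except with exponentially small probability, the error pattern is corrected *whichever message is sent*.

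*1) Encoder.* For each $v$, fix a spanning tree of $D(v)$ in the key graph, rooted at $v$. Each agent $a\prec v$ takes a uniform pad $J_{av}\in\{\pm1\}^{I_{av}}$ from a key shared with its parent in this tree. Its message $M_{av}$ contains:

- the list of slots with $F_{av}=1$, together with the genie's reports in those slots;
- the pads $J_{a'v}$ of its children $a'$ in the tree.

Agent $a$ first draws its actions in all slots where one of its outgoing flags is raised. It then forms its messages. The signs $Z$ on $I_{av}$ are the entrywise product of $J_{av}$ and the codeword of $M_{av}$. Finally, $a$ draws its remaining actions.

Take $\beta_{av}=\varepsilon^k$, where $k\ge1$ is the depth of $a$ in the tree. For small $\varepsilon$, the carrier sets fit in $[\![1,n]\!]$ and the forwarded pads occupy at most $R\beta_{av}n/2$ bits. Next choose $\eta$ so small that the reports occupy at most $R\beta_{av}n/3$ bits, except with exponentially small probability. A message that is too long is replaced by a fixed one. Choose $\kappa$ last.

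*2) Decoder.* Agent $v$ holds the pads of the children of the root. It decodes their messages, obtains the next pads, and continues down the tree. It then uses the decoded reports in place of the genie's.

### D. Coordination of the block

Run the encoders above while the genie still supplies the reports. Realize all kernels and channels by independent uniform variables, and fix all randomness except the pads.

The map from the pads to the signs $Z$ is injective. Indeed, the signs determine $T^n$ and all reports, after which the pads are recovered from the leaves of each tree upward. The map is therefore a bijection. Hence the signs $Z$ are i.i.d., uniform, and independent of the randomness that we fixed.

It follows that the slots are independent and that (6) averages to zero. So $T^n$ is exactly i.i.d. with target $q^\theta$, and the guessing errors on each link are i.i.d.

By induction over the agents, the actual code coincides with this system unless a message is too long or an error pattern is uncorrectable. Both events have exponentially small probability. This proves Proposition 1. ∎

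## V. Outer bounds

### A. Conditional independences

Let $A$ be ancestral. Under any code, the law of $T_A^n$ is $\prod_{i\in A}W_i^{\otimes n}$ times one function of $t_E^n$ for each component $E$, because different components hold different keys. Suppose that $v$ has no child in $A$ and lies in the component $E$. Then $Y_v^n$ follows its channel given $T^n_{A\setminus\{v\}}$, and
$$X_v^n-(Y_v^n,T^n_{E\setminus\{v\}})-T^n_{A\setminus E}$$
is a Markov chain.

Both properties pass to a target $\bar P\in\mathcal R$. The first passes by taking the marginal of one slot. The second passes because a vanishing total variation changes block entropies by $o(n)$ [18, Lemma 2.7].

The first property gives $\bar P(t_A)=\Sigma_Aq\,\prod_{i\in A}W_i$, by removing childless agents one at a time. The chain rule and the second property give
$$\Sigma_Aq=\prod_{v\in A}\bar P(x_v|y_v,t_{E_v\setminus\{v\}}),$$
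where $E_v$ is the component of $v$ in $A\cap[\![1,v]\!]$. This set is determined by the component of $v$ in $A$. Grouping the factors gives (1), so $\mathcal R\subseteq\mathcal M$.

### B. Reduction to three agents

Let $A$ be ancestral, let $a\in A$, and let $B\neq\emptyset$ be the set of strict descendants of $a$ in $A$. We say that $a$ is *separated* in $A$ if its component in $\mathrm{an}(B)$ does not meet $B$.

**Proposition 2.** *If $a$ is separated in $A$, then for every $q\in\mathcal R$,*
$$\sum_{x_a}\Sigma_Aq\quad\text{does not depend on }y_a.\tag{7}$$

The proof occupies this subsection and the next two. It does not need the alphabets to have two letters. Put
$$N=\mathrm{an}(B)\setminus(B\cup\{a\}),\qquad B'=A\setminus\mathrm{an}(B).$$
The set $N$ is ancestral. Rename the variables as
$$\Omega=T_N,\qquad U=Y_a,\qquad X=X_a,\qquad V=T_B,\qquad V'=T_{B'}.$$
Until the end of the proof, subscripts on these variables denote slots.

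A child $i\in A$ of $a$ may have other parents. In each slot, and for each value $z$ of these other inputs, draw an independent output from $W_i(\cdot|X,z)$. Let $Y$ be the table of all these outputs. Each child observes the entry selected by its actual inputs.

The channel from $X$ to $Y$ has full support. Unread entries affect nothing, so adjoining them amounts to passing $T_A^n$ through a memoryless channel. The enlarged process is therefore still close to an i.i.d. law, whose marginal we again call $\bar P$.

Let $C$ consist of the keys held by the component of $a$ in $\mathrm{an}(B)$. Let $C'$ consist of the other keys, the private randomness of the agents of $B\cup B'$, and their channel noise apart from the table. No agent of $\mathrm{an}(B)$ outside that component holds a key of $C$.

The likelihood of $\Omega^n=\omega$ is thus a function of $C$ times a function of $C'$. Given $\Omega^n=\omega$, we have the following properties:

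1. $C'$ is independent of $(C,U^n,X^n,Y^n)$.
2. The variables $U_1,\dots,U_n,C$ are independent.
3. $V^n$ is a function of $(Y^n,C')$, because $a$ is separated.
4. $V'^n$ is a function of $(C,C')$.

Fix a letter $\omega_0$. For each large $n$, choose $\omega$ such that a fixed positive fraction of its entries equal $\omega_0$, and such that the conditional law given $\omega$ is within $o(1)$ of the conditional target. Such an $\omega$ exists by Markov's inequality and the law of large numbers. All probabilities below are conditional on it.

### C. Information constraint

Let $S$ contain each slot independently with probability $\delta$, independently of everything else. By property 2,
$$\sum_tI(U_t;C,S,X_S)\le I(U^n;X_S|C,S)\le\delta n\log|\mathcal X|.$$
Take $\delta=4^{-k}$, multiply by $2^k$, and sum over $k\ge1$. This yields a slot $t$ with $\omega_t=\omega_0$ for which $I(U_t;C,S,X_S)=O(2^{-k})$ for all $k$, uniformly in $n$. By Pinsker's inequality, for all letters $u,u'$,
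$$\mathbb V\big(P_{CSX_S|U_t=u},\,P_{CSX_S|U_t=u'}\big)\le O(2^{-k/2})+o(1).\tag{8}$$
From now on we delete $t$ from $S$.

Replace the law of $(U^n,X^n)$ by the conditional target, keeping the conditional law of the other variables. This changes the joint law by $o(1)$. It preserves (8) and properties 1, 3 and 4. The pairs $(X_s,Y_s)$, $s\ne t$, are now independent, and independent of $(U_t,X_t)$. Their probabilities are bounded below uniformly in $n$.

### D. Identification of the auxiliary random variables

The next lemma, proved in Appendix B, is the main step. All objects in it depend on $n$, and limits are taken along a fixed non-principal ultrafilter.

**Lemma 4.** *Let $(X_s,Y_s)$ be as in Lemma 2, with fixed alphabets and fixed $p_0$, and let $\mathcal H$ be a Euclidean space. Call a random $G\in\mathcal H$ a test vector if $\|G\|\le1$ and $G-X^n-Y^n$.*

*There is a linear map $f\mapsto f^\circ$ on $L^2$-bounded sequences of functions $\mathcal Y^n\to\mathcal H$, taken modulo sequences that vanish in $L^2$, with the following properties. Here $\|f\|$ is uniformly bounded and $G$ is any test vector.*

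*(a) If $\langle G,f\rangle\ge\psi-o_P(1)$ for a constant $\psi$, then $\langle G,f^\circ\rangle\ge\psi-o_P(1)$.*

*(b) Let $S$ be an independent random set of density $\delta>0$, as above. For every $\varepsilon>0$ there are functions $\Theta$, not depending on the law of $G$, such that*
$$\lim\mathbb E\big(\langle G,f^\circ\rangle-\Theta(G,S,X_S)\big)^2\le\varepsilon.$$

*(c) If $G$ is deterministic, then $\mathrm{Var}\langle G,f^\circ\rangle\to0$.*

We apply the lemma to the slots $s\ne t$, with $\mathcal H=L^2(C')$. By property 3, the pair $(Y_{\sim t},C')$ determines a response function $b$ that maps $Y_t$ to $V_t$. Let $f_b(Y_{\sim t})\in\mathcal H$ be the indicator that the response function is $b$. Let $G_{v'}(C)\in\mathcal H$ be the indicator that $V'_t=v'$. Define the random matrix
$$\Lambda_{b,v'}=\langle G_{v'},f_b^\circ\rangle.$$
It is bounded in $L^2$, so $(U_t,X_t,\Lambda)$ has a limit law. This law has four properties.

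*The entries are non-negative.* This follows from (a), since $\langle G_{v'},f_b\rangle\ge0$.

*The row sums are constant.* We have $\sum_{v'}G_{v'}=\mathbf 1$, so by (c) the sum $\sum_{v'}\Lambda_{b,v'}$ is a constant $w_b$. Since $\sum_bf_b=\mathbf 1$, applying (a) with both signs gives $\sum_bw_b=1$.

*The matrix is independent of $U_t$.* By (b), $\Lambda$ is arbitrarily close to a function of $(C,S,X_S)$, and this function is the same for all values of $U_t$. Apply (8) and let $k\to\infty$.

*The matrix reproduces the target.* Condition on $(U_t,X_t)=(u,x)$, and put $\bar G=\mathbb E[G_{v'}|u,x,X_{\sim t}]$. By property 1,
$$\mathbb P\{V_t=v,V'_t=v'\mid u,x,Y_t=y,X_{\sim t},Y_{\sim t}\}=\Big\langle\bar G,\sum_{b:\,b(y)=v}f_b\Big\rangle.$$
Strong coordination makes the left side converge in probability to $\bar P(v,v'|\omega_0,u,x,y)$. By (a), applied with both signs, the convergence persists with $f_b^\circ$ in place of $f_b$. Taking expectations, we obtain under the limit law
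$$\bar P(x|\omega_0,u)\,\bar P(v,v'|\omega_0,u,x,y)=\mathbb E\Big[P(x|u,\Lambda)\sum_{b:\,b(y)=v}\Lambda_{b,v'}\Big].\tag{9}$$

The sum of (9) over $x$ does not depend on $u$. Choose a table $y$ that agrees with the observations recorded in $(\omega_0,v)$. The left side of (9) then equals
$$\frac{\Sigma_Aq}{\bar P(\omega_0)}\prod_{i\in A\setminus\{a\}:\ a\notin\mathrm{pa}(i)}W_i.$$
The factor that multiplies $\Sigma_Aq$ is positive and involves neither $u$ nor $x$. This proves Proposition 2. ∎

### E. Proof of Theorem 1

The first sentence of the theorem follows from Section V-A and Proposition 1. In this subsection, clusters and the sets $H(E)$ refer to the ancestral order.

*Suppose that no agent is stranded.* Let $a$ be $\preceq$-maximal in a cluster $E$. It is then $\preceq$-maximal in $\mathrm{an}(E)$, of which $E$ is a component. Since $a$ is not stranded, $a\in H(E)$, so (2) applies to it. The components of $E\setminus\{a\}$ are again clusters.

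Every down-set of the covert order is reached from the set of all agents by removing $\preceq$-maximal agents one at a time. Hence every $q\in\mathcal M$ satisfies (1) for all these down-sets, and $\mathcal M^*=\mathcal M$. Proposition 1 shows that $\mathcal R$ has non-empty interior in $\mathcal M$.

*Suppose that some agent is stranded.* Take a smallest ancestral set $A$ in which some agent is stranded, and let $E$ be the component of that agent. Minimality gives $A=\mathrm{an}(E)$. The set
$$E_0=\bigcup_{h\in H(E)}D(h)\subseteq E$$
does not contain the stranded agent. Since $E$ is connected, some $a_0\in E\setminus E_0$ is adjacent to $D(h')$ for some $h'\in H(E)$. Then $a_0$ is not an ancestor of $h'$, since otherwise it would lie in $D(h')$.

Let $a\succeq a_0$ be $\preceq$-maximal in $A$. Then $a\in E$, and $a\notin H(E)$ because $a_0\notin E_0$. So the set $B$ of strict descendants of $a$ in $A$ is non-empty.

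The agent $h'$ is not a descendant of $a$ and has no child in $A$. Therefore $h'\notin\mathrm{an}(B)$, and $\mathrm{an}(B)$ is smaller than $A$. By minimality, $a$ is not stranded in $\mathrm{an}(B)$. As it is $\preceq$-maximal there, it is separated in $A$.

Proposition 2 now gives (7) on $\mathcal R$. On $\mathcal M$, this identity says that $\sum_{x_a}q_E$ does not depend on $y_a$. At any point where it holds, use Lemma 3 to add
$$\varepsilon\,\phi(y_a)\prod_{h\in H(E)}g_h(x_h)$$
to the coordinate $\Pi_Eq_E$, where $\phi$ is non-constant and each $g_h$ is non-zero with zero sum. The factor $q_E$ changes by exactly this function. Since $a\notin H(E)$, the identity fails for every small $\varepsilon\ne0$. Thus (7) defines a closed subset of $\mathcal M$ with empty interior. ∎

### F. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $q\in\mathcal R$ and let $A_0$ be a down-set of the covert order. Let $A$ be the union of $A_0$ and all transmitters, which is ancestral. Take $a\in A\setminus A_0$, and let $B$ be its set of strict descendants in $A$.

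If $B$ is empty, then (7) follows from $q\in\mathcal M$. Otherwise, any neighbor of $a$ in $\mathrm{an}(B)$ is a terminal, so it lies in $B\cap A_0$. Such a neighbor would force $a\in A_0$. Hence $a$ is isolated in $\mathrm{an}(B)$, and (7) holds by Proposition 2. It follows that $\Sigma_{A_0}q$ depends only on $t_{A_0}$.

The components of $A$ are isolated transmitters and at most one component that contains terminals. The latter stays connected when transmitters are deleted. Summing the factorization of $\Sigma_Aq$ therefore factorizes $\Sigma_{A_0}q$ over the components $E$ of $A_0$. Each factor sums to one over its actions, so it equals $\Sigma_Eq$ and does not depend on the choice of $A_0$. Thus $q\in\mathcal M^*$, and Proposition 1 completes the proof. ∎

*Proof of Theorem 3.* The stated laws are achieved symbol by symbol. Conversely, the encoder is separated, with $N=\emptyset$, so (9) holds.

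Take $\Lambda$ as the first key and an independent response function $b$ with law $(w_b)$ as the second. The encoder draws $X$ from $P(\cdot|u,\Lambda)$. The second agent applies $b$ to $Y$. The third outputs $v'$ with probability $\Lambda_{b,v'}/w_b$. By (9), this produces the target. To make the first key finite, replace it by the pair of random response functions $u\mapsto x$ and $b\mapsto v'$ that it generates. ∎

**Remark 3.** The converse of Theorem 3 uses the actions in a single slot, chosen from a set of positive density. It remains valid if $(U,X,Y)$ is coordinated in all slots and the actions are jointly coordinated with them in only a positive fraction of the slots. It therefore also covers strictly causal encoders that give up the actions of the last block.

## Appendix A: Proof of Lemma 3

A cluster $E$ is a component of the down-set that it generates. The other components of that down-set generate strictly smaller down-sets. By induction, (1) determines $q_E$ as a positive continuous function of $q$. Removing $h\in H(E)$ from this down-set gives (2).

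Conversely, every positive family that satisfies (2) defines a point of the model. Take $q$ to be the product over the components of the set of all agents, and remove maximal agents one at a time.

We now construct the family from arbitrary coordinates $\ell_E\in\mathcal L_E$, by induction on $|E|$. Let $\mathsf M_h$ be the operator that averages over $x_h$, so that $\Pi_E=\prod_{h\in H(E)}(1-\mathsf M_h)$. Equation (2) prescribes the averages $m_h=\mathsf M_hq_E$.

These prescriptions satisfy $\mathsf M_{h'}m_h=\mathsf M_hm_{h'}$. Indeed, by induction, both sides are the same multiple of the product over the components of $E\setminus\{h,h'\}$. So for non-empty $J\subseteq H(E)$, the function $m_J=(\prod_{i\in J}\mathsf M_i)m_h$ is the same for all $h\in J$. The unique function with the prescribed averages and with projection $\ell_E$ is
$$q_E=\ell_E+\sum_{\emptyset\ne J\subseteq H(E)}(-1)^{|J|+1}m_J.$$
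This construction is polynomial in the coordinates, and positivity is an open condition. ∎

## Appendix B: Proof of Lemma 4

### A. Diffuse polynomials

For each slot $s$, take an orthonormal basis $1,\chi_{s,1},\chi_{s,2},\dots$ of $L^2(Y_s)$. These functions are uniformly bounded. An index $\alpha$ is a set of pairs $(s,i)$ with distinct slots, and $\chi^\alpha$ is the corresponding product. For $p=\sum_\alpha\hat p_\alpha\chi^\alpha$, put
$$\partial_\alpha p=\sum_{\beta\supseteq\alpha}\hat p_\beta\,\chi^{\beta\setminus\alpha}.$$
We write $p[z]$ for the value obtained by substituting numbers $z_{s,i}$ for the $\chi_{s,i}$.

The $L^2$-bounded sequences of $\mathcal H$-valued functions, modulo null sequences, form a Hilbert space $\mathbb H$ with inner product $\lim\mathbb E\langle p,p'\rangle$. This is the usual ultraproduct. A *polynomial* is an $L^2$-bounded sequence, scalar or $\mathcal H$-valued, whose degree is bounded in $n$. By Lemma 1, polynomials are bounded in $L^4$, and multiplication by a scalar polynomial is continuous on the polynomials of any fixed degree.

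Define an operator from $\ell_2$ to $L^2(Y^n;\mathcal H)$ by
$$(\nabla_jp)\,e=\sum_{|\alpha|=j}e_\alpha\,\partial_\alpha p.$$
If $p$ has degree $d$, its squared Hilbert–Schmidt norm is at most $2^d\,\mathbb E\|p\|^2$.

Call a polynomial $r$ *diffuse* if $\|\nabla_jr\|_{\mathrm{op}}\to0$ for every $j\ge1$. Constant vectors are diffuse. Another example is $(\chi_{s,1}/\sqrt n)_{s\le n}$, which describes a decoder that reads a uniformly random slot. Diffuse polynomials form a linear space. We define $f^\circ$ as the orthogonal projection of $f$ onto its closure in $\mathbb H$.

### B. Proof of (b) and (c)

For diffuse $r,r'$, put
$$\Gamma_{j,j'}=\sum_{|\alpha|=j,\ |\alpha'|=j'}\mathbb E\langle\partial_\alpha r,\partial_{\alpha'}r'\rangle^2.$$
The squared means of these inner products add up to $\|(\nabla_jr)^*\nabla_{j'}r'\|_{\mathrm{HS}}^2$. This tends to zero when $j+j'\ge1$.

To bound the variances, resample $Y_s$. This changes $\partial_\alpha r$ by a bounded linear combination of the $\partial_{\alpha\cup\{(s,i)\}}r$, which do not depend on $Y_s$. The same holds for $r'$. By the Efron–Stein inequality, the variances add up to $O(\Gamma_{j+1,j'}+\Gamma_{j,j'+1})$.

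Downward induction on $j+j'$ now gives
$$\Gamma_{j,j'}\to0\quad(j+j'\ge1),\qquad\mathrm{Var}\langle r,r'\rangle\to0.\tag{10}$$
Taking $r'$ constant and approximating $f^\circ$ by $r$ proves (c).

Let $G$ be a test vector and let $j\ge1$. The sum $\sum_{|\alpha|=j}\langle G,\partial_\alpha r\rangle^2$ is at most the operator norm of the Gram matrix of the $\partial_\alpha r$, and hence at most its Hilbert–Schmidt norm. Its expectation is therefore at most $\Gamma_{j,j}^{1/2}$, computed with $r'=r$.

Put $\mu_{s,i}=\mathbb E[\chi_{s,i}|X_s]$. Jensen's inequality, conditional on $(G,X^n)$, gives
$$\sum_{\alpha\ne\emptyset}\mathbb E\langle G,\partial_\alpha r[\mu]\rangle^2\to0.$$
Suppose that, given $(G,X^n)$, the vectors $z_s$ are independent and uniformly bounded, with means $\mu_s$. In the expansion $r[z]=\sum_\alpha(z-\mu)^\alpha\,\partial_\alpha r[\mu]$, terms on different sets of slots are conditionally orthogonal. Each set of slots carries a bounded number of terms. Thus
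$$\mathbb E\langle G,r[z]-r[\mu]\rangle^2\to0.\tag{11}$$

Apply (11) with $z_{s,i}=\chi_{s,i}(Y_s)$, and again with $z_{s,i}=\mu_{s,i}\mathbb 1\{s\in S\}/\delta$. For the second choice, $\langle G,r[z]\rangle$ is a function of $(G,S,X_S)$. Approximating $f^\circ$ by $r$ proves (b).

### C. Decomposition of polynomials

We claim that the products $\zeta r$, with $\zeta$ a scalar polynomial, $r$ diffuse and $\deg\zeta+\deg r\le d$, span a dense subspace of the polynomials of degree at most $d$. This is clear for $d=0$.

Let $p$ have degree at most $d$ and be orthogonal to all these products. By induction, $p$ is orthogonal to all polynomials of lower degree, so we may take it homogeneous of degree $d$. By induction and continuity of multiplication, it is also orthogonal to $\zeta p'$ whenever $\zeta$ has degree $j\ge1$ and $p'$ has degree at most $d-j$.

Choose a unit vector $e$ that attains $\|\nabla_jp\|_{\mathrm{op}}$, and put
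$$\zeta=\sum_{|\alpha|=j}e_\alpha\chi^\alpha,\qquad p'=(\nabla_jp)e.$$
Only products of monomials on disjoint slots contribute to the degree-$d$ part of $\zeta p'$. Therefore
$$\mathbb E\langle p,\zeta p'\rangle=\mathbb E\|p'\|^2=\|\nabla_jp\|_{\mathrm{op}}^2.$$
So $p$ is diffuse. It is then orthogonal to itself, which proves the claim.

If diffuse polynomials $r_i$ are orthonormal in $\mathbb H$, then (10) shows that $\langle r_i,r_l\rangle\to\mathbb 1\{i=l\}$ in $L^2$. For finite families and $\|f\|\le1$, this implies
$$\Big\|\sum_i\zeta_ir_i\Big\|_{\mathbb H}^2=\sum_i\lim\mathbb E\zeta_i^2,\qquad\sum_i\lim\mathbb E\langle f,r_i\rangle^2\le1.\tag{12}$$
The last bound also holds with a test vector in place of $f$.

### D. Proof of (a)

We may assume that $\|f\|\le1$. By (12), the quadratic form $r\mapsto\lim\mathbb E\langle f,r\rangle^2$ has bounded trace on finite-dimensional spaces of diffuse polynomials. Take increasing spaces whose traces approach the supremum. This gives orthonormal diffuse polynomials $r_1,r_2,\dots$ and numbers $\varepsilon_L\to0$ such that the trace is at most $\varepsilon_L^2$ on every finite-dimensional diffuse space orthogonal to $r_1,\dots,r_L$. If the family is finite, pad it with zeros.

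Define
$$\xi_i=\langle f,r_i\rangle,\qquad c_i=\langle G,r_i[\mu]\rangle,\qquad f_L=f-\sum_{i\le L}\xi_ir_i.$$
The choice of the family ensures that
$$f^\circ=\sum_i(\lim\mathbb E\xi_i)\,r_i.\tag{13}$$

Let $\varphi(G,X^n)$ and $\varphi'(Y^n)$ take values in $[0,1]$. By the claim above and Gram–Schmidt, every polynomial is approximated by finite sums $\sum_i\zeta_ir_i'$, where the $r_i'$ are orthonormal, diffuse, and begin with $r_1,\dots,r_L$. The inner product of such a sum with $\varphi'f_L$ is
$$\sum_{i>L}\lim\mathbb E\big[\varphi'\zeta_i\langle f,r_i'\rangle\big].$$
By Cauchy–Schwarz and (12), the projection of $\varphi'f_L$ onto the closure of the polynomials has norm at most $\varepsilon_L$.

The maximal correlations of the pairs $(X_s,Y_s)$ are bounded by some $\rho=\rho(p_0)<1$. The part of $\mathbb E[\varphi G|Y^n]$ of degree greater than $d$ therefore has norm at most $\rho^d$. So this vector lies in the closure of the polynomials, and it has norm at most one. Pairing it with $\varphi'f_L$ and using (11) gives
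$$\Big|\lim\mathbb E\Big[\varphi\varphi'\Big(\langle G,f\rangle-\sum_{i\le L}c_i\xi_i\Big)\Big]\Big|\le\varepsilon_L.\tag{14}$$

Let $\nu$ be the limit law of the pair of sequences $(c,\xi)$, defined by its finite-dimensional marginals. Each coordinate is bounded in $L^4$, so moments of order at most two converge. By (11) and (12), both $\mathbb E_\nu\|c\|^2$ and $\mathbb E_\nu\|\xi\|^2$ are at most one. Thus $\nu$ is a law on $\ell_2\times\ell_2$.

Suppose now that $\langle G,f\rangle\ge\psi-o_P(1)$. In (14), let $\varphi$ and $\varphi'$ be continuous functions of finitely many coordinates of $c$ and of $\xi$, respectively. Letting $L\to\infty$ gives
$$\mathbb E_\nu\big[\varphi\varphi'(\langle c,\xi\rangle-\psi)\big]\ge0.$$
By approximation, this holds for indicators of measurable rectangles, and hence for all measurable sets. Therefore
$$\langle c,\xi\rangle\ge\psi\qquad\nu\text{-almost surely}.\tag{15}$$

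It remains to decouple $c$ from $\xi$. Apply Lemma 2 to the sets on which $\mathbb E[\varphi|X^n]$ and $\varphi'$ are at least half their means. This gives
$$\mathbb E[\varphi\varphi']\ge\big(\mathbb E\varphi\,\mathbb E\varphi'/4\big)^{1+4/p_0}.$$
The inequality passes to $\nu$, and then by $L^1$ approximation to all measurable $\varphi(c),\varphi'(\xi)$ with values in $[0,1]$. A product of two balls with positive marginal probabilities therefore has positive probability. Since $\ell_2$ is separable, the support of $\nu$ is the product of the supports of its marginals.

The inner product is continuous, so (15) holds on this whole product. Averaging over $\xi$ gives $\langle c,\mathbb E_\nu\xi\rangle\ge\psi$ almost surely. By (11) and (13), $\langle G,f^\circ\rangle$ converges in law to $\langle c,\mathbb E_\nu\xi\rangle$. This proves (a). ∎

## References

[1] P. W. Cuff, H. H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

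[2] G. Cervia, L. Luzzi, M. Le Treust, and M. R. Bloch, "Strong coordination of signals and actions over noisy channels with two-sided state information," arXiv:1801.10543, 2018.

[3] G. Cervia, L. Luzzi, M. Le Treust, and M. R. Bloch, "Strong coordination over noisy channels with strictly causal encoding," arXiv:1809.10934, 2018.

[4] P. Cuff and C. Schieler, "Hybrid codes needed for coordination over the point-to-point channel," in *Proc. Allerton Conf.*, 2011.

[5] S. Satpathy and P. Cuff, "Secure cascade channel synthesis," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[6] V. Ramachandran, T. J. Oechtering, and M. Skoglund, "Multi-terminal strong coordination over noisy channels with encoder co-operation," arXiv:2501.12227, 2025.

[7] J. M. Robins, "A new approach to causal inference in mortality studies with a sustained exposure period," *Math. Modelling*, vol. 7, 1986.

[8] T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *Proc. UAI*, 1990.

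[9] J. Tian and J. Pearl, "On the testable implications of causal models with hidden variables," in *Proc. UAI*, 2002.

[10] R. J. Evans, "Margins of discrete Bayesian networks," *Ann. Statist.*, vol. 46, 2018; arXiv:1501.02103.

[11] M. Weilenmann, C. Budroni, and M. Navascués, "Memory attacks in network nonlocality and self-testing," *Quantum*, 2025.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," in *Proc. STOC*, 2014.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] T. Richardson, "Markov properties for acyclic directed mixed graphs," *Scand. J. Statist.*, vol. 30, 2003.

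[17] R. J. Evans and T. S. Richardson, "Markovian acyclic directed mixed graphs for discrete data," *Ann. Statist.*, vol. 42, 2014.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, 2011.
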